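# Trading Local Steps for Downlink SNR in Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upadhyay and Hashemi showed that downlink noise leaves an error floor in their convergence bound for federated averaging, and that the floor does not shrink with the number $E$ of local steps. We ask whether local computation can replace downlink power under any protocol. For smooth, non-negative, convex losses and stateless clients it can, and we determine the exchange rate. Let $L$ be the smoothness constant, $\Delta$ the initial loss and $G\in(0,\infty]$ the client dissimilarity, and put $\Gamma=\min\{G,\sqrt{L\Delta}\}$. In high dimension and for $\epsilon\ll\Gamma$, the downlink signal-to-noise ratio (SNR) needed to find an $\epsilon$-stationary point is of order
$$\frac{L\Delta\Gamma}{\epsilon^3}+\frac{L^2\Delta^2}{E^2\epsilon^4},$$
up to a logarithmic factor multiplying $E$. Above this level, an analog protocol succeeds in polynomially many rounds at any fixed uplink SNR. Below it, every protocol needs exponentially many client contacts, whatever codes it uses. Without a dissimilarity bound, local steps therefore lower the optimal floor on the squared gradient norm from $\mathrm{SNR}^{-1/2}$ to $\mathrm{SNR}^{-2/3}$, and no further.

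## I. Introduction

Federated learning (FL) trains a model on data that stay on edge devices [1], [2]. In each round, a server broadcasts its model, some clients take $E$ local gradient steps, and the server aggregates their replies. Over a wireless network both directions are noisy. The server can average out uplink noise. Downlink noise moves the point at which a nonlinear gradient is evaluated, so it causes a bias that survives averaging. The usual remedy is to transmit with more power.

Local steps were introduced to save communication rounds. This paper asks whether they can also save power: *how does the smallest downlink SNR that permits a given accuracy depend on $E$?*

### A. Related Works

Our starting point is the analysis of Noisy-FedAvg by Upadhyay and Hashemi [3]. They assume smooth, non-negative losses and dispense with bounded client dissimilarity (BCD). Their bound contains a floor $O(L^2N^2)$, where $N^2$ is the downlink noise variance. This floor is insensitive to $E$, in their theory and in their experiments. They leave lower bounds to future work.

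Other analyses of FedAvg with an imperfect downlink include [4]–[7]. In particular, Amiri et al. [4] observed that the best number of local steps can fall as the server's power rises. Splitting methods over noisy links are studied in [8]. These works analyze particular algorithms.

Lower bounds are known for a Gaussian uplink [9], for the total number of bits exchanged [10], and for the running time under random sparsification of the downlink [11], [12]. They show that communication limits slow optimization down. They do not give an SNR below which an accuracy is out of reach. To our knowledge, the trade-off studied here has not been determined before.

We borrow several tools. Proximal clients appear in FedProx and FedSplit [13], [14], and our inner iteration is a noisy instance of the method of multipliers [15]. Our first lower bound combines the random access code argument [16], channel simulation by rejection sampling [17], and a packing of caps in the manner of Dudley [18]. The second uses a simple form of the block Krylov reduction of Chewi et al. [19].

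### B. Contributions

Write $D=L\Delta/\epsilon^2$ and $\gamma=\Gamma/\epsilon$. The threshold in the abstract is
$$S^\star=D\gamma+D^2/E^2. \tag{1}$$

- We show that the server can learn a client's gradient to within about $LN/\sqrt{1+2\lambda L}$, rather than $LN$. It predistorts its broadcast, and the client undoes the distortion with a proximal step of size $\lambda$ (Theorem 1). This yields a protocol that attains (1) with $E$ replaced by $\max\{1,E/\log D\}$ (Theorem 2).
- We prove that an SNR of order $D\gamma$ is necessary even with unlimited local computation (Theorem 3a).
- We prove that an SNR of order $D^2/E^2$ is necessary even with a perfect uplink (Theorem 3b). The proof rests on a large-deviation bound for adaptive matrix–vector algorithms (Lemma 4).

## II. Preliminaries and System Model

There are $n\ge2$ clients with losses $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1n\sum_i f_i$. In each of $K$ rounds, $r$ clients are sampled uniformly without replacement. The server has no data, but has unlimited memory and computation. All parties may share a random seed.

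We write $\Pi_{\mathcal C}$ for projection onto $\mathcal C$ and $B(x,\rho)$ for a closed ball. Logarithms are natural, and $c,C$ denote positive universal constants.

### A. Noisy downlink communication

The server sends a sampled client any $x\in\mathbb R^d$ with $\|x\|^2\le dS$. The client receives $x$ plus independent $\mathcal N(0,I_d)$ noise. Thus $S$ is the peak downlink SNR. Our protocol broadcasts one vector per round, while our lower bounds allow a different vector for each client.

### B. Client level computation

A sampled client evaluates $(f_i,\nabla f_i)$ exactly at up to $E$ adaptively chosen points. The value $E=\infty$ means that it knows $f_i$ entirely.

Clients are *stateless*, as in Noisy-FedAvg and in cross-device FL [2]. A client's actions may depend on its index, the round number, the seed and the vector just received, but not on earlier rounds. Some such restriction is needed, since a client with unlimited memory could average repeated broadcasts.

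### C. Noisy uplink communication

Each sampled client sends any $y\in\mathbb R^d$ with $\|y\|^2\le dS_U$. The server receives each $y$ separately, with independent $\mathcal N(0,I_d)$ noise. After round $K$ it outputs $\hat w$.

### D. Main assumptions

**Assumption 1 (Smoothness and convexity).** Each $f_i$ is convex and $L$-smooth.

**Assumption 2 (Non-negativity).** Each $f_i\ge0$, and $f(0)\le\Delta$.

These two assumptions imply $\|\nabla f_i(w)\|^2\le2Lf_i(w)$.

**Assumption 3 (Optional dissimilarity bound).** For all $i$ and $w$, $\|\nabla f_i(w)-\nabla f(w)\|\le G$, where $G\in(0,\infty]$.

Taking $G=\infty$ removes BCD, as in [3]. A protocol is *$\epsilon$-accurate* if $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$ on every instance satisfying Assumptions 1–3.

Replacing $f_i(w)$ by $af_i(bw)$ changes $(L,\Delta,G,\epsilon)$ to $(ab^2L,a\Delta,abG,ab\epsilon)$ and preserves $D$ and $\gamma$. We may therefore give $L$ and $\epsilon$ any convenient values. Note that $\gamma\le\sqrt D$.

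## III. Predistorted Broadcast: Convergence Analysis

### A. A single client

We first consider a server that wants $g^*=\nabla f_i(w)$ at one point $w$. For $\lambda>0$, define
$$p_\lambda(z)=\arg\min_p\Big\{f_i(p)+\frac{\|p-z\|^2}{2\lambda}\Big\},\qquad J_\lambda(z)=\frac{z-p_\lambda(z)}{\lambda}=\nabla f_i(p_\lambda(z)).$$
Put $p_0(z)=z$ and $J_0=\nabla f_i$. Then $J_\lambda(w+\lambda g^*)=g^*$. The server would like to send $w+\lambda g^*$, so it uses its current estimate in place of $g^*$ and iterates.

**Theorem 1 (Noise reduction by predistortion).** *Let $\mathbb E\nu=0$ and $\mathbb E\|\nu\|^2\le N^2$. Let $\mathcal B$ be a closed convex set containing $g^*$, and let $\kappa=1+\lambda L$. Suppose that*
$$g_{t+1}=\Pi_{\mathcal B}\big(\mathbb E_\nu J_\lambda(w+\lambda g_t+\nu)+\xi_t\big),\qquad\|\xi_t\|\le\xi.$$
*Then*
$$\|g_t-g^*\|\le\frac{LN}{\sqrt{1+2\lambda L}}+\kappa\xi+\Big(1-\frac1\kappa\Big)^t\|g_0-g^*\|.$$

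*Proof.* Rescale so that $L=1$. Since $z=p_\lambda(z)+\lambda J_\lambda(z)$, cocoercivity of $\nabla f_i$ gives
$$\langle J_\lambda(z)-J_\lambda(z'),z-z'\rangle\ge(1+\lambda)\|J_\lambda(z)-J_\lambda(z')\|^2.$$
Hence $J_\lambda$ is $1/\kappa$-Lipschitz.

Put $a_t=\|g_t-g^*\|$. Because $\nu$ has zero mean, $\mathbb E\|\lambda(g_t-g^*)+\nu\|^2\le\lambda^2a_t^2+N^2$. Therefore
$$a_{t+1}\le h(a_t)+\xi,\qquad h(a)=\sqrt{\lambda^2a^2+N^2}\,/\kappa.$$
On $[0,\infty)$ the function $h$ is nondecreasing and $(1-1/\kappa)$-Lipschitz. Its fixed point is $\bar a=N/\sqrt{1+2\lambda}$. Thus $(a_{t+1}-\bar a)_+\le(1-1/\kappa)(a_t-\bar a)_++\xi$, and unrolling proves the claim. ∎

An accelerated local solver supports $\lambda L\approx E^2$, up to logarithms, which divides the bias by about $E$. The cost is the extra power spent on $\lambda g_t$. The model has norm up to about $\Delta/\epsilon$, and near a stationary point the client gradients have average norm $O(\Gamma)$. Predistortion therefore costs only a constant factor in power until $\lambda\approx\Delta/(\epsilon\Gamma)$. These two limits on $\lambda$ give the two terms of (1).

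### B. The federated protocol

Normalize $L=\epsilon=1$, so that $\Delta=D$ and $\Gamma=\gamma$. With $c_0$ the constant from Lemma 1 in the Appendix, set
$$R=8D,\quad\delta=\tfrac1{50},\quad T=\Big\lceil R\log\frac{2R}{\delta}\Big\rceil,\quad\bar\kappa=\min\Big\{\frac R\gamma,\ \max\Big\{1,\frac{c_0E^2}{\log^2D}\Big\}\Big\}.$$

The server transmits a vector $z\in B(0,2R)$ as $\sqrt{dS}\,z/(2R)$. After rescaling, the client sees $z+\nu$ with $N^2=4R^2/S$. The subroutine $\mathrm{Ask}(i,\lambda,z)$ repeats this broadcast and averages client $i$'s replies to estimate $\mathbb E_\nu J_\lambda(z+\nu)$. It is specified in Lemma 1.

**Algorithm 1 (Predistorted broadcast).** Start at $w=0$ and repeat the following at most $\lfloor16D\rfloor+1$ times.

1. For each client $i$, set $\kappa=1$ and $\hat g_i=\mathrm{Ask}(i,0,w)$. Then, while $2\kappa\le\bar\kappa$ and $\|\hat g_i\|\le R/(4\kappa)$:
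   - double $\kappa$ and set $\lambda=\kappa-1$;
   - repeat $T$ times: $\hat g_i\leftarrow\Pi_{B(0,R/\kappa)}\,\mathrm{Ask}(i,\lambda,w+\lambda\hat g_i)$.
2. Set $\hat g=\frac1n\sum_i\hat g_i$. If $\|\hat g\|\le1/2$, stop and output $w$.
3. Set $w\leftarrow w-\hat g$. If $\|w\|>R$, stop and output $0$.

If the repetitions run out, output $0$.

Every possible call has its own slot in a fixed timetable, and unused slots are idle. A stateless client can thus read $i$ and $\lambda$ from the round number. Every broadcast vector has norm at most $2R$, so the power constraint always holds.

**Theorem 2 (Sufficient SNR).** *Let $\gamma\ge2$ and $\tilde E=\max\{1,E/\log D\}$. If*
$$S\ge C\big(D\gamma+D^2/\tilde E^2\big),$$
*then, for every $d$, $r$ and $S_U>0$, Algorithm 1 is $\epsilon$-accurate with $K\le(nD)^C(1+1/S_U)$.*

**Remark 1.** Without BCD, a few clients may have much larger gradients than the rest. The doubling loop finds the largest $\lambda$ that the server can afford for each client.

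*Proof.* The hypothesis gives $N^2\le\delta^2\bar\kappa$. Put $\xi=\delta/(2R)$. Suppose for now that every call meeting the conditions of Lemma 1 has error at most $\xi$.

*One client.* Fix $i$ and $w$, and let $g^*=\nabla f_i(w)$. We claim that on completing level $\kappa$,
$$\|\hat g_i-g^*\|\le\delta\big(1+\sqrt{\bar\kappa/\kappa}\big)\le\frac R{8\kappa}. \tag{2}$$
The second inequality follows from $\kappa\le\bar\kappa\le R$. The first holds at $\kappa=1$, where the error is at most $N+\xi$.

If the loop continues from level $\kappa$, then (2) gives $\|g^*\|\le3R/(8\kappa)$. So $g^*$ lies in the projection ball of the next level. Throughout that level,
$$\|J_\lambda(w+\lambda\hat g_i)\|\le\|g^*\|+\|\hat g_i-g^*\|\le2R,$$
so the calls meet the conditions of Lemma 1. Theorem 1 now gives (2) at the next level, because each of its last two terms is at most $\delta/2$.

When the loop ends, either $\bar\kappa/\kappa<2$, or $\|g^*\|\ge R/(8\kappa)$ by (2). In the second case, $\bar\kappa/\kappa\le8\|g^*\|/\gamma$. Since $\sqrt{8x}\le2+x$, both cases give
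$$\|\hat g_i-\nabla f_i(w)\|\le\delta\big(3+\|\nabla f_i(w)\|/\gamma\big). \tag{3}$$

*Descent.* Suppose $f(w)\le D$. The average of $\|\nabla f_i(w)\|$ is then at most $\sqrt{2D}$. It is also at most $G+\|\nabla f(w)\|$, and hence at most $2\gamma+\|\nabla f(w)\|$. By (3), the error $b=\|\hat g-\nabla f(w)\|$ satisfies $b\le\delta(5+\|\nabla f(w)\|)$. It follows that
$$b\le(5+\|\hat g\|)/49.$$
If $\|\hat g\|\le1/2$, then $\|\nabla f(w)\|\le5/8$. Otherwise $b\le\|\hat g\|/4$, and smoothness gives
$$f(w-\hat g)\le f(w)-\tfrac14\|\hat g\|^2\le f(w)-\tfrac18\|\hat g\|.$$
Thus $f(w)\le D$ is preserved. Since $f\ge0$, there are at most $16D$ steps, with total length at most $8D=R$. The algorithm therefore stops in step 2, with $\|\nabla f(\hat w)\|\le5/8$.

*Failures.* There are at most $Q=(16D+1)n(1+T\log_2R)$ calls. Apply Lemma 1 with failure probability $1/(8R^2Q)$ per call. The output always lies in $B(0,R)$, so $\|\nabla f(\hat w)\|\le\sqrt{2D}+R\le2R$. Hence $\mathbb E\|\nabla f(\hat w)\|^2\le25/64+1/2<1$. The bound on $K$ follows from Lemma 1. ∎

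## IV. Lower Bounds for Arbitrary Protocols

**Theorem 3 (Necessary SNR).** *Let $\gamma\ge C$, and consider any $\epsilon$-accurate protocol.*

*(a) If $1+S\le cD\gamma$ and $d\ge C\log D$, then $Kr\,(1+\log(1+S_U))\ge2^d$, even when $E=\infty$.*

*(b) If $1+S\le cD^2/E^2$ and $d\ge CE^3\log^2D$, then $Kr\ge2^d$, even when the uplink is noiseless.*

**Remark 2.** The second term of (1) dominates only when $E\le\sqrt D$. Hence one of the two parts applies whenever $S\le cS^\star/4$ and $d\ge CD^{3/2}\log^2D$.

*Proof.* Normalize $L=30$ and $\epsilon=1/4$, so that $\Delta=D/480$ and $\Gamma=\gamma/4$. In this proof put $R=\Delta/29$. For $C$ large, $R\ge4$.

Both parts use two groups of clients. The first $n_1=\lfloor n/2\rfloor$ clients hold $(n/n_1)F_1$, and the others hold $(n/(n-n_1))F_2$. Both multipliers are at most $3$, and $f=F_1+F_2$. The loss $F_2$ fixes a location $\theta$, and $F_1$ hides a sign $s$ there. We will arrange that
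$$\theta_d=0,\qquad\|\nabla f(w)-(w-\theta)-se_d\|\le\tfrac12\quad\text{on }B(\theta,2). \tag{4}$$
By Lemma 2, an $\epsilon$-accurate protocol then recovers $s$ with probability at least $3/4$.

For a compact convex set $\mathcal C\ni0$, define
$$\Phi_{\mathcal C}(w)=\max_{b\in\mathcal C}\big\{\langle b,w\rangle-\tfrac12\|b\|^2\big\}.$$
This function is convex, non-negative and $1$-smooth, with gradient $\Pi_{\mathcal C}(w)$. Write $H=\Phi_{B(0,2)}$.

Finally, by Lemma 3 there is a fixed density $q$ such that the density $p_x$ of the received vector satisfies, for every admissible input $x$,
$$p_x\le\Lambda q,\qquad\Lambda=(e(1+S))^{d/2}. \tag{5}$$

**Part (a): the instance.** Put $\rho=\gamma/120$, so that $1\le\rho^2\le R$ and $18\rho\le\Gamma$. Choose unit vectors $u_1,\dots,u_M\in\mathbb R^{d-2}$ at pairwise distance at least $4/\sqrt{R\rho}$, with
$$M\ge(R\rho/16)^{(d-3)/2}.$$
To obtain them, lift a maximal separated subset of the unit ball of $\mathbb R^{d-3}$ to a hemisphere.

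For $\mathbf s\in\{\pm1\}^M$ and $j\le M$, define
$$a_j=(\rho u_j,-\rho,0),\qquad b_j=a_j+s_je_d,\qquad\theta^{(j)}=(Ru_j,R,0)+4a_j.$$
Instance $(\mathbf s,j)$ is
$$F_1=\Phi_{\mathrm{conv}\{0,b_1,\dots,b_M\}},\qquad F_2(w)=\Phi_{[0,a_j]}(7a_j-w)+H(w-\theta^{(j)}).$$
Here $F_1$ depends only on $\mathbf s$, and $F_2$ depends only on $j$.

The client losses are convex, non-negative and $6$-smooth. Since $\|\nabla F_1\|\le2\rho$ and $\|\nabla F_2\|\le4\rho$, their dissimilarity is at most $18\rho$. Also $f(0)\le14\rho^2+2\|\theta^{(j)}\|\le29R$. So Assumptions 1–3 hold.

To check (4), let $w\in B(\theta^{(j)},2)$. Then $w-b_j=(Ru_j,R,0)+3a_j+\xi$ with $\|\xi\|\le3$. The vector $(Ru_j,R,0)$ is orthogonal to $a_j$ and $b_j$, so
$$\langle w-b_j,b_j\rangle\ge6\rho^2-6\rho\ge0.$$
For $l\ne j$ and $t=\|u_j-u_l\|$,
$$\langle w-b_j,b_j-b_l\rangle\ge\frac{(R+3\rho)\rho t^2}2-3(\rho t+2)=\frac{R\rho t^2+3(\rho t-1)^2-15}2>0.$$
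These inequalities say that $w$ projects onto the vertex $b_j$, so $\nabla F_1(w)=b_j$.

Next, $\langle a_j,7a_j-w\rangle\ge3\|a_j\|^2-2\|a_j\|\ge\|a_j\|^2$. This gives $\nabla F_2(w)=-a_j+w-\theta^{(j)}$. Thus (4) holds with $\theta=\theta^{(j)}$ and $s=s_j$.

**Part (a): the reduction.** Draw $\mathbf s$ uniformly. Independently draw the seed and the participating sets. Let
$$m=\lceil\Lambda\log(20Kr)\rceil\le4Kr\Lambda.$$
For every round and every participating client of the first group, draw $m$ independent vectors from $q$. Run that client on each vector and pass its reply through a fresh uplink channel. This is well defined because the client is stateless and $F_1$ does not involve $j$.

Let $\mathcal Y$ consist of the seed, the participating sets, the drawn vectors and the noisy replies. The first three are jointly independent of $\mathbf s$. The Gaussian capacity bound therefore gives
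$$I(\mathbf s;\mathcal Y)\le Krm\cdot\tfrac d2\log(1+S_U). \tag{6}$$

For any $j$, we can simulate the protocol on instance $(\mathbf s,j)$ from $\mathcal Y$. We run the server and the second group directly. When the server sends $x$ to a client of the first group, we scan the corresponding $m$ vectors, accepting a vector $Z$ with probability $p_x(Z)/(\Lambda q(Z))$. We use the stored reply to the first accepted vector.

An accepted vector has law $p_x$, and each list is used once. The probability that some list runs out is at most $Kr(1-1/\Lambda)^m\le1/20$. Hence each $s_j$ can be recovered from $\mathcal Y$ with error probability at most $0.3$.

By Fano's inequality and the independence of the signs, $I(\mathbf s;\mathcal Y)\ge0.08M$. Together with (6), this gives
$$(Kr)^2\log(1+S_U)\ge\frac M{25d\Lambda}.$$
The product $R\rho$ is a constant multiple of $D\gamma$ and is at most $D^{3/2}$. For $d\ge3\log D$ we thus have $M\ge(R\rho/16)^{d/2}e^{-d}$. If $c$ is small, then $M/\Lambda\ge100^d\ge25d\,4^d$, which proves (a).

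**Part (b): the instance.** By allowing an extra query and adjusting the constants, we may assume $E\ge2$. The hypothesis gives $E\le\sqrt c\,D$, so $\tau:=R/2\ge2E$. Draw $(A,v)$ from Lemma 4 in dimension $d-1$. Thus $0\preceq A\preceq I$, $\|v\|=1$ and $Av=0$.

Write $w=(x,z)\in\mathbb R^{d-1}\times\mathbb R$. For $s=\pm1$, put
$$\beta(w)=\sqrt{1+x^\top Ax+z^2},\qquad\ell_s(w)=\langle v,x\rangle/R+sz/2.$$
Both functions are $1$-Lipschitz, and $\beta$ is convex and $1$-smooth. Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\min\{1,\max\{0,1+t\}\}$. It is convex and nondecreasing, and $\chi(t)\ge t$ with equality for $t\ge0$. Set
$$F_1=2\ell_s+2\chi(\beta-\ell_s),\qquad F_2(w)=H(w-\theta),\qquad\theta=(6Rv,0).$$

Then $F_1\ge2\beta$ is convex and $10$-smooth. Its gradient is a convex combination of $2\nabla\beta$ and $2\nabla\ell_s$, so it has norm at most $2$. The dissimilarity is therefore at most $10\le\Gamma$. Also $f(0)\le2+12R\le\Delta$, so Assumptions 1–3 hold.

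On $B(\theta,2)$ we have $\beta\le\sqrt5$ and $\ell_s\ge4$. Hence $\nabla F_1=(2v/R,s)$ there, and (4) holds.

Wherever $\ell_s\le\beta$, the value and gradient of $F_1$ equal those of $2\beta$. If instead $\ell_s>\beta$, then $\langle v,x\rangle/R>\beta-|z|/2\ge\beta/2$, and so
$$\langle v,x\rangle^2>\tau^2\,x^\top Ax. \tag{7}$$
Call a query by the first group a *hit* if it satisfies (7).

**Part (b): the reduction.** Using the same randomness, run the protocol with $s=1$, with $s=-1$, and with $F_1$ replaced by $2\beta$. If the third run has no hit, all three runs coincide, and one of the first two recovers the wrong sign. The third run therefore has a hit with probability at least $1/2$.

Consider one contact with a first-group client in the third run. Each of its queries can be answered with one product $Ax$. If its received vector were drawn from $q$, independently of everything else, Lemma 4 would bound the probability of a hit by $(C_1E/\tau)^{d-1}$.

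Now condition on $(A,v)$, the seed and the past. The actual received vector satisfies (5), and the client is stateless. The actual probability of a hit is therefore at most $\Lambda$ times this bound. A union bound over contacts gives
$$\tfrac12\le Kr\,(e(1+S))^{d/2}\,(2C_1E/R)^{d-1}.$$
Since $R$ is a constant multiple of $D$, the right side is at most $Kr\,D\,(C_2\sqrt c)^d$ for a universal $C_2$. As $d\ge\log D$, a small $c$ gives $Kr\ge2^d$. ∎

## V. Theory Guided SNR Control

Solving (1) for $\epsilon$ gives the best error floor at a fixed SNR. We state it without BCD.

**Corollary 1.** *Let $G=\infty$ and $S\ge C$, and define*
$$\mathrm{Fl}(S,E)=L\Delta\,\max\Big\{\frac1{S^{2/3}},\ \frac1{E\sqrt S}\Big\}.$$
*Algorithm 1 achieves $\mathbb E\|\nabla f(\hat w)\|^2\le C\,\mathrm{Fl}(S,\max\{1,E/\log S\})$ in at most $(nS)^C(1+1/S_U)$ rounds. If $d\ge CS\log^2S$, no protocol with $Kr(1+\log(1+S_U))<2^d$ guarantees $\mathbb E\|\nabla f(\hat w)\|^2\le c\,\mathrm{Fl}(S,E)$.*

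*Proof.* Here $\gamma=\sqrt D$. Apply Theorem 2 with $D$ a small constant multiple of $\min\{S^{2/3},\sqrt S\max\{1,E/\log S\}\}$, noting that $\log D\le\log S$. Apply Remark 2 with $D$ a large constant multiple of $\min\{S^{2/3},E\sqrt S\}$. ∎

### A. Implications

Without BCD there are three regimes.

| Local steps | Required downlink SNR | Optimal floor | Bounds match up to |
|---|---|---|---|
| $E=O(1)$ | $D^2$ | $L\Delta\,S^{-1/2}$ | constants |
| $E\le D^{1/4}$ | $D^2/E^2$ | $L\Delta/(E\sqrt S)$ | a logarithmic factor multiplying $E$ |
| $E\ge D^{1/4}\log D$ | $D^{3/2}$ | $L\Delta\,S^{-2/3}$ | constants |

The floor $O(L^2N^2)$ of [3] calls for $N\lesssim\epsilon/L$ at every $E$. In our instances all $\epsilon$-stationary points have norm of order $\Delta/\epsilon$, so this corresponds to an SNR of order $D^2$. For bounded $E$, no code improves on that order. For larger $E$, each doubling of local work saves about 6 dB, until the first term of (1) takes over.

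Dissimilarity determines where the saving ends. Although BCD can be dropped from the analysis of FedAvg, it changes the optimal SNR. With enough local steps, the requirement is of order $D$ when $G$ is a large constant multiple of $\epsilon$. It grows linearly in $G$ until it reaches $D^{3/2}$.

The asymmetry between the links identified in [3] also persists under arbitrary coding. Extra rounds compensate for a weak uplink. Below the downlink threshold, neither polynomially many contacts nor an exponentially large uplink SNR suffices.

## VI. Conclusion

For convex losses and stateless clients, local computation can replace downlink power, at the rate and up to the limit given by (1). The lower bounds also hold for the larger non-convex class of [3]. The protocol, however, requires convexity and exact local gradients. It revisits every client many times, and we have not optimized its number of rounds or tested it experimentally. It remains open whether the logarithmic factor in the middle regime is necessary, and how the trade-off changes with stochastic gradients.

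## Appendix: Lemmas and Proofs

**Lemma 1 (The subroutine Ask).** *Use the notation of Section III-B, with $D\ge4$, $N\le R$ and $\xi=\delta/(2R)$. Let $\|z\|\le2R$. Suppose that either $\lambda=0$, or $1\le\lambda\le\bar\kappa-1$ and $\|J_\lambda(z)\|\le2R$. For a small universal $c_0$ and any $p\in(0,1)$, the server can estimate $\mathbb E_\nu J_\lambda(z+\nu)$ to within $\xi$, with probability at least $1-p$, in $O(n^3R^8(1+1/S_U)/p)$ rounds.*

*Proof.* Let $z'=z+\nu$. If $\lambda=0$, the client computes $\Psi=\nabla f_i(z')$. Since $\|\nabla f_i(0)\|\le\sqrt{2nD}$, we have $\mathbb E\|\Psi\|^2\le V:=16nR^2$.

If $\lambda\ge1$, the proximal objective has condition number at most $\kappa=1+\lambda$. The client runs Nesterov's method on it from $z'$. By [20, Theorem 3.18] and strong convexity, $E$ gradient evaluations produce $\hat p$ with
$$\|\hat p-p_\lambda(z')\|\le\alpha\|z'-p_\lambda(z')\|,\qquad\alpha^2=(1+\kappa)e^{-E/\sqrt\kappa}.$$
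The client sets $\Psi=(z'-\hat p)/\lambda$, so that $\|\Psi-J_\lambda(z')\|\le\alpha\|J_\lambda(z')\|$.

In this case $\kappa\le c_0E^2/\log^2D$, so $\alpha^2\le2R\,D^{-1/\sqrt{c_0}}$. A small $c_0$ ensures $\alpha\le\xi/(9R)$. Also $\mathbb E\|J_\lambda(z')\|^2\le9R^2$. Thus the local solver contributes bias at most $\xi/3$, and again $\mathbb E\|\Psi\|^2\le V$.

The client projects $\Psi$ onto $B(0,W)$, where $W=3V/\xi$. This adds bias at most $V/W=\xi/3$. It transmits the result multiplied by $\sqrt{dS_U}/W$. After rescaling, the uplink noise has second moment $W^2/S_U$.

Over $m$ rounds, the server sums the replies from client $i$ and multiplies by $n/(rm)$. This estimate is unbiased for the projected mean, and its variance is at most $nW^2(1+1/S_U)/m$. Chebyshev's inequality at deviation $\xi/3$ completes the proof. ∎

**Lemma 2 (Reading the sign).** *Let $f$ be convex and satisfy (4). If $\mathbb E\|\nabla f(\hat w)\|^2\le1/16$, then $\operatorname{sign}(\hat w_d)=-s$ with probability at least $3/4$.*

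*Proof.* On the boundary of $B(\theta,2)$, the outward radial derivative of $f$ is at least $2-1-\frac12=\frac12$. By convexity it is at least $\frac12$ farther out. So $\|\nabla f(w)\|<\frac12$ forces $w\in B(\theta,2)$. Then (4) gives $\|w-\theta+se_d\|<1$, and in particular $|w_d+s|<1$. Apply Markov's inequality. ∎

**Lemma 3 (A dominating density).** *Inequality (5) holds with $q$ the density of $\mathcal N(0,(1+S)I_d)$.*

*Proof.* Young's inequality gives $\|y\|^2\le(1+S)\|y-x\|^2+(1+1/S)\|x\|^2$. Hence
$$\log\frac{p_x(y)}{q(y)}\le\frac d2\log(1+S)+\frac{\|x\|^2}{2S}\le\log\Lambda.\qquad∎$$

**Lemma 4 (Searching for a null vector).** *Let $E\ge2$, $\tau\ge2E$ and $p\ge CE^3\log^2\tau$. There is a random pair $(A,v)$ in dimension $p$, with $0\preceq A\preceq I$, $\|v\|=1$ and $Av=0$, that has the following property. Any randomized algorithm making $E$ adaptive queries $x\mapsto Ax$ makes a query satisfying (7) with probability at most $(C_1E/\tau)^p$, where $C_1$ is universal.*

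*Proof.* Take $m$, $\mu_1,\dots,\mu_m$ and $\Theta$ from Lemma 5, and put $k=\lfloor(p-1)/m\rfloor$. The hypothesis on $p$ gives $k\ge2E+4$ and $p\ge2mE\log\tau$.

Let $\Sigma$ be diagonal, with first entry $0$, then $k$ copies of each $\mu_j$, and all remaining entries $1$. For a Haar orthogonal matrix $O$, set $A=O^\top\Sigma O$ and $v=O^\top e_1$. It suffices to consider deterministic algorithms.

*Reduction to polynomials.* We reveal $O$ gradually, following the idea of [19]. Before query $x_t$, it has been revealed on
$$V=\mathrm{span}\{x_l,Ax_l:l<t\}.$$
Conditionally, $O$ is a uniformly random isometry from $V^\perp$ to $(OV)^\perp$. This property is preserved whenever we reveal $O$ or $O^\top$ at a vector determined by what is already known.

If $x_t\notin V$, the image of its normalized component in $V^\perp$ is uniform on the unit sphere of $(OV)^\perp$. Generate this image by projecting and normalizing a fresh standard Gaussian vector $g_t$. Now $\Sigma Ox_t$ is known, and we reveal $O^\top\Sigma Ox_t=Ax_t$.

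The new space $OV$ lies in $U+\Sigma U$, where $U$ is spanned by the old space $OV$ and $g_t$. By induction, every query $x$ satisfies
$$Ox=\sum_{l=1}^EP_l(\Sigma)g_l$$
for some real polynomials $P_l$ of degree at most $E$. Here $g_1,\dots,g_E$ are independent standard Gaussian vectors, and the polynomials may depend on them.

*Eliminating the polynomials.* Let $h\in\mathbb R^E$ be the first row of the matrix $[g_1\cdots g_E]$. Let $X_j$ be its $k\times E$ block belonging to $\mu_j$, and put $\omega_j=\min\{1,\sigma_{\min}(X_j)^2/k\}$. With $\mathbf P=(P_1,\dots,P_E)$, condition (7) implies
$$\tau^2\sum_j\mu_j\|X_j\mathbf P(\mu_j)\|^2<\langle h,\mathbf P(0)\rangle^2.$$
In particular $\mathbf P(0)\ne0$. Normalize so that $\|\mathbf P(0)\|=1$, and set $P=\langle\mathbf P(0),\mathbf P\rangle$. Then $P(0)=1$, and
$$\sum_j\big(1+\tau^2\mu_jP(\mu_j)^2\big)\omega_j\le m+\|h\|^2/k.$$
The arithmetic–geometric mean inequality and Lemma 5 give
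$$\Theta^m\prod_j\omega_j\le e^{\|h\|^2/k}. \tag{8}$$
This event no longer involves the polynomials.

*Probability of (8).* For a $k\times E$ standard Gaussian matrix $X$ with $k-E\ge4$ and $u\ge1$, [21, Proposition 10.4] states that
$$\Pr\Big[\sigma_{\min}(X)^{-1}\ge\frac{e\sqrt k}{k-E+1}\,u\Big]\le u^{-(k-E+1)}.$$
Put $a=(k-E)/2$. Then $\Pr[\omega_j^{-1}\ge4e^2y]\le y^{-a-1/2}$ for $y\ge1$. Integrating gives
$$\mathbb E\,\omega_j^{-a}\le(4e^2)^a(1+2a)\le(4e)^k.$$
Also $\mathbb E\,e^{a\|h\|^2/k}=(k/E)^{E/2}\le e^k$. By independence and Markov's inequality, (8) has probability at most
$$\Theta^{-ma}e^k(4e)^{mk}\le C^p(E/\tau)^{m(k-E)}.$$
Finally, $m(k-E)\ge p-2mE$ and $\tau^{2mE}\le e^p$, which gives the stated bound. ∎

**Lemma 5 (A spectrum that polynomials cannot suppress).** *Let $E\ge2$, $\tau\ge2E$ and $m=\lceil8E^2\log\tau\rceil$. Put*
$$\mu(\phi)=\frac1{1+E^2|1-e^{i\phi}|^2},\qquad\mu_j=\mu(\pi j/m).$$
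*Every real polynomial $P$ of degree at most $E$ with $P(0)=1$ satisfies*
$$\prod_{j=1}^m\big(1+\tau^2\mu_jP(\mu_j)^2\big)^{1/m}\ge\Theta:=\frac{\tau^2}{5e^4E^2}.$$

*Proof.* Let $\mathcal M(F)$ be the geometric mean of $|F|$ on the unit circle. For a polynomial $F=a\prod_l(\zeta-z_l)$, Jensen's formula gives $\mathcal M(F)=|a|\prod_l\max\{1,|z_l|\}$. Hence $\mathcal M(F)\ge|a|$, and $|F|\le2^{\deg F}\mathcal M(F)$ on the circle.

Put $t(\zeta)=1+E^2(2-\zeta-\zeta^{-1})$, so that $t(e^{i\phi})=1/\mu(\phi)\ge1$. The roots of $\zeta t(\zeta)$ are $e^{\pm\eta}$, where $\eta>0$ and $2\cosh\eta=2+E^{-2}$. Thus $\eta\le1/E$ and $\mathcal M(t)=E^2e^\eta$.

Because $P(0)=1$, the function $F=\zeta^Et^EP(1/t)$ is a polynomial of degree $2E$ with leading coefficient $\pm E^{2E}$. Therefore
$$\bar P:=\mathcal M(P(1/t))=\frac{\mathcal M(F)}{\mathcal M(t)^E}\ge e^{-1},\qquad|P(\mu(\phi))|\le4^E\mathcal M(F)\le e(2E)^{2E}\bar P.$$

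On $[0,\pi]$, define $\psi(\phi)=\log\max\{|P(\mu(\phi))|/\bar P,\ 1/\tau\}$. Its mean is non-negative. Its range has length at most $\log\tau+1+2E\log(2E)\le4E\log\tau$.

Since $\mu$ is monotone on $[0,\pi]$, the function $\psi$ has at most $2E$ monotone pieces. Its total variation is thus at most $m$. The average over the $m$ nodes differs from the mean by at most the variation divided by $m$, so
$$\frac1m\sum_j\psi(\pi j/m)\ge-1.$$
Using $\mu_j\ge1/(5E^2)$ and $\bar P\ge e^{-1}$, we have
$$1+\tau^2\mu_jP(\mu_j)^2\ge\frac{\tau^2}{5e^2E^2}\,e^{2\psi(\pi j/m)}.$$
Taking geometric means finishes the proof. ∎
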